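# Nonperturbative Power-Law Correlations in Dilated Recurrent Neural Network Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilated recurrent neural network (RNN) wave functions were proposed as an inexpensive ansatz for critical states. Their theoretical support has been a power-law lower bound on a first-order approximation of the two-point function of a linearized model. Here we treat the exact correlator. Under the same hypotheses, we raise the lower bound to a positive constant, so the linearized model is ordered rather than critical. We then prove that the nonlinear architecture does produce criticality. For every $\eta>0$, a tanh network on $N$ spins, with $\lceil\log_2N\rceil$ layers, contractive recurrences, and polylogarithmic width and precision, has correlations $Ar^{-\eta}e^{O(1/r)}$ between all pairs of sites at distance $r$. A network of the same kind approximates the ground state of the critical transverse-field Ising ring to any inverse-polynomial error in norm, and so reproduces $\eta=1/4$. For this state the number of layers is optimal up to an additive $O(\log\log N)$.

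## I. Introduction

RNN wave functions are normalized by construction and can be sampled exactly [1], but a stable recurrence forgets its inputs exponentially fast [2]. To reach critical states, Ayub, Aboussalah and Hibat-Allah [3] used the dilated RNN of Ref. [4], in which layer $l$ connects sites at distance $2^{l-1}$. For a linearized model with couplings of one sign, they proved that the first-order approximation of the connected correlator is $\Omega(n^{-\alpha})$. They also found the Ising exponent numerically on a ring of 100 spins.

That bound leaves several questions open. The discarded remainder is not shown to decay, so the bound does not apply to the true correlator. There is no upper bound, so it does not distinguish criticality from order. It also says nothing about nonlinear cells, or about which exponents can occur.

Related results do not settle these questions. The representation theorem of Ref. [5] assumes exponentially decaying conditional correlations. Refs. [6,7] bound the memory of autoregressive states from below, and Ref. [7] gives matching networks for certain stabilizer states. Ref. [8] obtains a power law at leading order from a convolution kernel that is itself a power law. Ref. [9] determines the cost of power-law memory in linear forecasting and proves an obstruction for contractive recurrences without dilation. Matrix product states can be converted into recurrent networks [10], but for a critical chain their bond dimension grows as a power of $N$. Free-fermion states have compact multiscale descriptions [11,12], and determinants can be built directly into an autoregressive ansatz [13], but these constructions are not standard RNNs.

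In this work, we first determine the long-distance behavior of the model of Ref. [3] without expanding in the coupling. We then construct dilated RNNs whose exact correlations follow any prescribed power law, and one that approximates the whole critical Ising ground state. To our knowledge, no RNN of polylogarithmic size was previously known for this state. Finally, we bound the required number of layers from below.

## II. Methods

### A. Dilated RNN Wave Functions

Let $x\in\{-1,1\}^N$ and $x_0=0$. A dilated RNN with $L$ layers, activation $f$ and integer base $B\ge2$ computes

$$
h_n^{(l)}=f\big(U^{(l)}h^{(l)}_{n-B^{l-1}}+V^{(l)}h^{(l-1)}_n+b^{(l)}\big),\qquad o_n=u^\top h_n^{(L)}+b, \tag{1}
$$

where $h^{(0)}_n=x_{n-1}$, and $h_n^{(l)}=0$ for $n\le0$. The parameters are shared across sites. The state is $|\Psi\rangle=\sum_x\sqrt{P(x)}\,|x\rangle$, with

$$
P(x_n=\pm1\mid x_{<n})=\frac{e^{\pm o_n}}{2\cosh o_n}.
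$$

We study the exact correlator

$$
C(i,n)=\mathbb E[x_ix_n]-\mathbb E[x_i]\,\mathbb E[x_n].
$$

Ref. [3] considers the case $i=1$. Matrix norms are operator norms, and $B=2$ unless stated otherwise.

We call a family of networks *compact* if:

- $f=\tanh$ and $L=\lceil\log_2N\rceil$;
- $\|U^{(l)}\|\le1/2$ in every layer;
- the width, and the number of binary fixed-point digits of each parameter, are $(\log N)^{O(1)}$.

A forward pass then costs $N(\log N)^{O(1)}$ operations. The second condition excludes slow hidden modes, so long memory has to come from the dilations.

### B. Linear Networks

We call a network *linear* if $f$ is the identity and the hidden biases vanish. Its output channel is still logistic. We define its kernel $k_m$ and total coupling $\varepsilon$ by

$$
o_n=b+\sum_{m=1}^{n-1}k_mx_{n-m},\qquad \varepsilon=\sum_{m=1}^{N-1}|k_m|. \tag{2}
$$

The *linearized model* analyzed in Ref. [3] is the linear network with $L=\lceil\log_BN\rceil$, $V^{(1)}=w$, $V^{(l)}=1$ for $l\ge2$, and $U^{(l)}=\operatorname{diag}(\lambda_j)$ with $0<\lambda_j<1$. Put $c_j=u_jw_j$. Modes with equal eigenvalues can be merged, so we take the $\lambda_j$ to be distinct.

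Ref. [3] assumes that every $c_j\ge0$ and that some $c_{j_*}>0$. Its exponent is $\alpha=-(B-1)\log_B\lambda_{j_*}$.

### C. Determinantal States

Our nonlinear networks work with the bond variables $\tau_n=x_{n-1}x_n$, where $\tau_n=0$ for $n\le1$. For a real $N\times N$ Toeplitz matrix $G=(g_{j-k})$ with $\|G\|\le1$, let

$$
P_G(x)=2^{-N}\det(1+GT),\qquad T=\operatorname{diag}(\tau_1,\dots,\tau_N). \tag{3}
$$

This is nonnegative, because $1+tGT$ is invertible for $0\le t<1$. Expanding in principal minors shows that $P_G$ is the unique spin-flip invariant distribution with

$$
\mathbb E\prod_{n\in J}\tau_n=\det G_J\qquad\text{for all }J\subset\{2,\dots,N\}. \tag{4}
$$

In particular, $C(i,i+r)$ equals the $r\times r$ Toeplitz determinant $D_r$.

For our choices of $G$, the influence of an interval on later spins is summarized by a matrix of size $O(\log^2N)$. Summaries of adjacent intervals merge by a rule that does not depend on position. The dilated connections deliver exactly the summaries that must be merged at each scale.

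## III. Results

### A. The Linearized Model Beyond First Order

Write $s_B(m)$ for the sum of the base-$B$ digits of $m$.

**Theorem 1** (Exact correlations of the linearized model).

(a) *Fix $B\ge2$ and any parameters with all $c_j\ge0$, not all zero. There is $c>0$ such that $C(i,n)\ge c$ for all $N$ and all $i<n\le N$.*

(b) *Fix $B=2$ and any parameters with some $c_j\neq0$, with no condition on signs. There is $c>0$ such that, for all $N$, at least $cN^2$ pairs $(i,n)$ have $|C(i,n)|\ge c$.*

(c) *For any $B\ge2$ and any parameters with all $c_j\ge0$, possibly depending on $N$,*

$$
C(i,i+r)\ge\operatorname{sech}^4(|b|+\varepsilon)\sum_jc_j\lambda_j^{\,s_B(r-1)}.
$$

Part (a) replaces $\alpha$ by the best possible exponent, zero. It holds for the exact correlator at every coupling strength. The reason is that $\varepsilon$ grows as a power of $N$ when the weights are fixed. Part (b) shows that the order persists without sign alignment.

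One can keep $\varepsilon$ bounded by shrinking the $c_j$ with $N$. Since $s_B(r-1)\le(B-1)(1+\log_Br)$, part (c) then gives the bound of Ref. [3] for the exact correlator. There is still no power-law decay, because $C(1,B^t+2)$ stays above a fixed multiple of $C(1,2)$. The proofs are in Appendix A.

### B. Power Laws with Any Exponent

**Theorem 2** (Two-sided power laws).

(a) *For every $\eta>0$ there is $A>0$ such that, for all large $N$, some compact network satisfies*

$$
C(i,i+r)=A\,r^{-\eta}\,e^{O(1/r)}\qquad\text{for all }1\le i<i+r\le N.
$$

(b) *For every $\eta>1$ there is a linear network of width three and depth $\lceil\log_2N\rceil$ such that*

$$
C(i,i+r)=\Theta(r^{-\eta})\qquad\text{for all }1\le i<i+r\le N.
$$

*Its weights are shared across layers and do not depend on $N$. They satisfy $\|U^{(l)}\|=1/2$ and $\varepsilon\le1/2$.*

*In both parts, the implied constants depend only on $\eta$.*

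The range in part (b) is sharp at weak coupling. Indeed, by Lemma 1, every linear network with $\varepsilon<1$ obeys $\sum_r|C(i,i+r)|\le(1-\varepsilon)^{-2}$. Part (b) is proved in Appendix A and part (a) in Appendix B.

### C. 1D Transverse-Field Ising Model

Let $\Psi_0$ be the normalized positive ground state of the critical periodic chain

$$
\hat H=-\sum_{n=1}^N\hat\sigma^z_n\hat\sigma^z_{n+1}-\sum_{n=1}^N\hat\sigma^x_n,
$$

which is the benchmark of Ref. [3]. Let $L_r=(N/\pi)\sin(\pi r/N)$ be the chord length.

**Theorem 3** (The critical ground state). *For every $\nu\ge3$ and all large $N$, some compact network satisfies $\|\Psi-\Psi_0\|\le N^{-\nu}$. Its correlations are*

$$
C(i,i+r)=A_N\,L_r^{-1/4}\,e^{O(L_r^{-2})}\qquad\text{for all }1\le i<i+r\le N,
$$

*where $A_N$ converges to a positive constant.*

The proof is in Appendix B. By Fannes' inequality, the entanglement entropy of every subsystem agrees with that of $\Psi_0$ up to $O(N^{1-\nu})$. This confirms, for the Ising chain, the expectation in Ref. [3] that dilated RNNs can carry the logarithmic correction to the area law.

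### D. The Number of Layers

**Theorem 4** (Logarithmic depth is necessary). *Fix $\lambda,\varepsilon_0\in(0,1)$ and $\eta>0$. Consider a network (1) of any width, with $f$ 1-Lipschitz, $\|U^{(l)}\|\le\lambda$, and $\|V^{(l)}\|,\|u\|\le2^Q$ for some $Q\ge1$.*

(a) *If $\|\Psi-\Psi_0\|\le1/10$, then $2^L(QL+\log N)=\Omega(N)$.*

(b) *If the network is linear, $\varepsilon\le\varepsilon_0$ and $|C(1,N)|\ge N^{-\eta}$, then $2^L(QL+\log N)=\Omega(N/\log N)$.*

When $Q=(\log N)^{O(1)}$, both parts give

$$
L\ge\log_2N-O(\log\log N).
$$

This matches Theorems 3 and 2(b). In particular, a contractive RNN with a single layer needs weights of norm $2^{\Omega(N)}$ to approximate $\Psi_0$. The proof, in Appendix C, uses the periodic boundary for part (a) and only the two-point function for part (b).

## IV. Conclusions

Short paths through a dilated network give long-range correlations, but they do not guarantee a power law: the linearized model orders. With suitable maps between the layers, dilation yields every exponent, as well as the critical Ising ground state at essentially the smallest possible depth.

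These results concern representation, and we do not claim that training finds our weights. The polylogarithmic bounds have a large absolute exponent, which we have not optimized, and individual weights can be as large as $2^{(\log N)^{O(1)}}$. The depth bounds assume contractive recurrences. The smallest width that suffices for $\Psi_0$ remains open, as does the extension to interacting critical chains.

## Appendix A: Two-Point Correlations of Linear Networks

The lemmas used in Appendices A–C are collected in Appendix D.

### 1. Proof of Theorem 1

Unrolling the linearized model gives

$$
k_m=\sum_jc_j\,a_{m-1}(\lambda_j),\qquad \sum_{m\ge0}a_m(\lambda)z^m=\prod_{l\ge0}\big(1-\lambda z^{B^l}\big)^{-1}.
$$

The factors with $l\ge L$ do not affect lags $m<N$, so for fixed weights $k_m$ does not depend on $N$.

The base-$B$ expansion of $m$ gives $a_m(\lambda)\ge\lambda^{s_B(m)}$, which is the shortest-path bound of Ref. [3]. Together with Lemma 1(ii), this proves (c). Lemma 1(i) gives $C(1,2)\le k_1=\sum_jc_j$, and hence

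$$
C(1,B^t+2)\ge\operatorname{sech}^4(|b|+\varepsilon)\,(\min_j\lambda_j)\,C(1,2).
$$

Next we show that

$$
Z_t(\lambda):=\sum_{m=0}^ta_m(\lambda)=\Theta\big(t^{\gamma(\lambda)}\big),\qquad \gamma(\lambda)=-\log_B(1-\lambda). \tag{A1}
$$

The product of the first $R$ factors equals $(1-\lambda)^{-R}$ at $z=1$. Thus $Z_t\le(1-\lambda)^{-R}$ for $t<B^R$. After normalization, this product is the generating function of a random variable with mean at most $\lambda B^R/(1-\lambda)$. Markov's inequality then gives $Z_t\ge\frac12(1-\lambda)^{-R}$ for $t\ge2\lambda B^R/(1-\lambda)$. This proves (A1).

In case (a), the sums $K_n=\sum_{m<n}k_m$ are positive for $n\ge2$, and by (A1) they grow as a power of $n$. The $n$th factor of the product $\Pi$ in Lemma 1(iii) is positive and at least $1-2e^{2|b|-2K_n}$. So $\Pi$ is bounded below uniformly in $N$, which proves (a).

In case (b), let $\lambda_*$ be the largest eigenvalue whose coefficient $c_*$ is nonzero, and let $s=\operatorname{sign}c_*$. For $B=2$, the generating function is $1+\lambda z$ times an even series. Hence $a_{2m+1}=\lambda a_{2m}$, and

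$$
\sum_{m=0}^ts^ma_m(\lambda)\ge\frac{1-\lambda}{1+\lambda}\,Z_t(\lambda).
$$

Since $\gamma$ is strictly increasing, for large $n$ we obtain

$$
\sum_{m=1}^{n-1}s^mk_m\ge|c_*|\frac{1-\lambda_*}{1+\lambda_*}Z_{n-2}(\lambda_*)-\sum_{\lambda_j<\lambda_*}|c_j|Z_{n-2}(\lambda_j)=\Omega\big(n^{\gamma(\lambda_*)}\big).
$$

On each of the two configurations $x_n=\pm s^n$, the quantity $x_no_n$ is at least the left side minus $|b|$. Each configuration therefore has probability $\prod_n(1+e^{-2x_no_n})^{-1}\ge c$, with $c>0$ independent of $N$. The variable $\sum_ns^nx_n$ equals $\pm N$ on them, so

$$
\sum_{i,n}s^{i+n}C(i,n)=\operatorname{Var}\Big(\sum_ns^nx_n\Big)\ge2cN^2.
$$

Since $|C(i,n)|\le1$, part (b) follows. ∎

### 2. Proof of Theorem 2(b)

Let $\theta=2^{-\eta}<1/2$, $c=(1-2\theta)/2$ and $b=0$. Take

$$
U=\begin{pmatrix}0&0&0\\ \tfrac12&0&0\\0&0&0\end{pmatrix},\qquad
V=\begin{pmatrix}\theta&2\theta&0\\0&0&0\\1&2&1\end{pmatrix},\qquad
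u=c\begin{pmatrix}1\\2\\1\end{pmatrix},
$$

with the input embedded as $(x_{n-1},0,0)^\top$. Put $p^{(l)}_n=\theta^l\sum_{m=1}^{2^l}x_{n-m}$, where $x_t=0$ for $t\le0$. Induction on $l$ gives

$$
h^{(l)}_n=\Big(\theta p^{(l-1)}_n,\ \tfrac{\theta}{2}\,p^{(l-1)}_{n-2^{l-1}},\ \sum_{t=0}^{l-1}p^{(t)}_n\Big)^\top,\qquad o_n=c\sum_{l=0}^Lp^{(l)}_n.
$$

Thus $k_m=c\sum_{l=\lceil\log_2m\rceil}^L\theta^l=\Theta(m^{-\eta})$ for $m<N$, and $\varepsilon\le c/(1-2\theta)=1/2$. Lemma 1(ii) gives the lower bound.

The coefficient $\rho_t$ of Lemma 1 is the sum of all products $k_{m_1}\cdots k_{m_s}$ with $m_1+\dots+m_s=t$. In each product, some lag is at least $t/s$. Therefore, for $t\ge1$,

$$
\rho_t\le\sum_{s\ge1}s\,2^{1-s}\,O\big((s/t)^\eta\big)=O(t^{-\eta}).
$$

Since $\sum_t\rho_t\le2$, Lemma 1(i) gives the upper bound. ∎

## Appendix B: Compact Networks for Determinantal States

An *exponential sum* is a function $m\mapsto\sum_sw_sz_s^m$, with complex $w_s$ and complex $z_s\ne0$.

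**Proposition.** *Let $\delta$ be a fixed negative power of $N$, and let $G$ be a real Toeplitz matrix with $\|G\|\le1$. Suppose a real Toeplitz matrix $\hat G$ satisfies $\|\hat G-G\|\le\delta^2$, and that on $1\le m<N$ both $\hat g_m$ and $\hat g_{-m}$ are exponential sums with $O(\log^2N)$ terms. Then, for large $N$, the distribution of some compact network is within $3N\delta$ of $P_G$ in total variation.*

We prove this in Subsections 1–4 and apply it in Subsection 5.

### 1. Regularization and Conditional Probabilities

Let $G'=(1-2\delta)G$ and $G''=(1-2\delta)\hat G$, so that $\|G''\|\le1-\delta$. By (4), $P_{G'}$ arises from $P_G$ by flipping each $\tau_n$ independently with probability $\delta$. Moreover,

$$
\frac{P_{G''}}{P_{G'}}=\det\big(1+(1+G'T)^{-1}(G''-G')T\big)\ge(1-\delta)^N.
$$

Hence $P_{G''}$ is within $2N\delta$ of $P_G$. An error of at most $\delta$ in every logit costs at most a further $N\delta$, by coupling the spins one at a time. It therefore suffices to compute the logits of $P_{G''}$ to accuracy $\delta$. Until Subsection 5, we write $G$ for $G''$.

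For an interval $I\subset\mathbb Z$ of at most $N$ sites, all of them at most $N$, define

$$
G_I=(g_{j-k})_{j,k\in I},\qquad T_I=\operatorname{diag}(\tau_k)_{k\in I},\qquad X_I=T_I(1+G_IT_I)^{-1}.
$$

The matrix $1+G_IT_I$ has positive determinant, and its inverse has norm at most $1/\delta$. Sites with $\tau_k=0$ do not affect the determinant.

The marginal of $x_{\le n}$ is $2^{-n}\det(1+G_{[1,n]}T_{[1,n]})$. Take $I=[n-N+1,n-1]$, and let $G_{nI}$ and $G_{In}$ be the row and column that couple $n$ to $I$. The Schur complement formula gives

$$
P(x_n\mid x_{<n})=\tfrac12(1+\tau_n\mu_n),\qquad \mu_n=g_0-G_{nI}X_IG_{In}.
$$

Each of $1\pm\mu_n$ is a ratio of positive determinants. It is also the reciprocal of a diagonal entry of an inverse of norm at most $1/\delta$. Thus $1\pm\mu_n\ge\delta$, and the required logit is

$$
o_n=\tfrac12x_{n-1}\big[\log(1+\mu_n)-\log(1-\mu_n)\big]. \tag{B1}
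$$

### 2. Summaries of Intervals

This step adapts the recursive compression used in fast direct solvers [14].

For $1\le\ell<N$, let $\mathcal E_\ell\subset\mathbb R^\ell$ be spanned by the vectors $(g_{j-k})_{k=1}^\ell$ and $(g_{k-j})_{k=1}^\ell$. Here $j$ ranges over the integers outside $[1,\ell]$ with $|j-k|<N$ for all $k\in[1,\ell]$. These vectors are combinations of the vectors $(z_s^{\pm k})_k$. Hence $\dim\mathcal E_\ell\le\kappa$ for an integer $\kappa=O(\log^2N)$, which we take to be at least 2.

Let $\Phi_\ell$ be an $\ell\times\kappa$ matrix whose columns are an orthonormal basis of $\mathcal E_\ell$, padded with zero columns. The *summary* of an interval $I$ with $|I|<N$ is

$$
S_I=\Phi_{|I|}^\top X_I\Phi_{|I|},\qquad \|S_I\|\le1/\delta.
$$

We record three properties.

- An interval contained in $(-\infty,1]$ has summary zero.
- For a single site, $X_{\{k\}}=(\tau_k-g_0\tau_k^2)/(1-g_0^2)$, a polynomial of degree four in the spins.
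- For $I=[n-N+1,n-1]$, both $G_{nI}^\top$ and $G_{In}$ lie in $\mathcal E_{N-1}$. So $\mu_n$ is an affine function of $S_I$, with coefficients independent of $n$.

Now split $I$ into consecutive intervals $I_t$, and put

$$
\Xi=\bigoplus_t\Phi_{|I_t|},\quad G_0=\bigoplus_tG_{I_t},\quad X_0=\bigoplus_tX_{I_t},\quad \Sigma=\bigoplus_tS_{I_t}=\Xi^\top X_0\Xi.
$$

The rows and columns of the off-diagonal blocks of $G_I$ lie in the corresponding spaces $\mathcal E_{|I_t|}$. So do the restrictions to $I_t$ of the vectors in $\mathcal E_{|I|}$. Therefore

$$
G_I=G_0+\Xi W\Xi^\top,\qquad \Phi_{|I|}=\Xi\Gamma,
$$

where $W=\Xi^\top(G_I-G_0)\Xi$ and $\Gamma=\Xi^\top\Phi_{|I|}$. These two matrices depend only on the lengths of the pieces, and they satisfy $\|W\|\le2$ and $\|\Gamma\|\le1$.

With $Y=1+W\Sigma$, direct multiplication gives

$$
1+G_IT_I=(1+\Xi W\Xi^\top X_0)(1+G_0T_I),\qquad (1+\Xi W\Xi^\top X_0)\,\Xi=\Xi Y.
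$$

The first identity and Sylvester's determinant identity show that $\det Y>0$. Together, the two identities give $\Xi^\top X_I\Xi=\Sigma Y^{-1}$, and hence the merging rule

$$
S_I=\Gamma^\top\Sigma Y^{-1}\Gamma. \tag{B2}
$$

They also give $Y^{-1}=1-W\Xi^\top X_I\Xi$. Consequently,

$$
\|Y\|\le3/\delta,\qquad \|Y^{-1}\|\le3/\delta. \tag{B3}
$$

### 3. A Program with $L$ Stages

A *stage* maps an array of vectors $(y_n)_{1\le n\le N}$ to a new array. Stage $l$ has one of two types.

- **Gather:** output $(y_{n-t2^{l-1}})_{0\le t\le M}$ for some $M$, with $y_n=0$ for $n\le0$.
- **Pointwise:** each output coordinate is a polynomial of degree at most four in $y_n$, or the reciprocal or logarithm of one coordinate of $y_n$. The rule does not depend on $n$.

We compute (B1) from $y_n=x_{n-1}$ in exactly $L$ stages. The inversion in (B2) takes many stages, while the dilation doubles at each one. We therefore merge many intervals at once, so that one inversion keeps pace with the dilations.

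Let $q=\lceil\log_2\kappa\rceil+20$. For large $N$, we can divide the stages into blocks with endpoints $0=l_0<l_1<\dots<L$ and lengths $q\le l_{i+1}-l_i<2q$. Let $\ell_i\in[1,2^{l_i}]$ be congruent to $N-1$ modulo $2^{l_i}$.

The block ending at stage $l_i$ computes, at site $n$, the summaries of the two intervals that end at $n-1$ and have lengths $2^{l_i}$ and $\ell_i$. Both lengths are less than $N$ when $l_i<L$. The last block computes only the second summary, whose interval has length $N-1$. The spin $x_{n-1}$, and any other value needed later, is copied along.

Consider the block that starts at stage $l_i+1$, and put $M=2^{l_{i+1}-l_i}$. Each of its target intervals splits into at most $M$ pieces, ending at the sites $n-1-t2^{l_i}$. Every piece has length $2^{l_i}$, except that the leftmost may have length $\ell_i$. One gather stage thus supplies all their summaries, including the zero summaries beyond the boundary. In the first block, it supplies spins instead, and one pointwise stage converts them to single-site summaries.

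It remains to evaluate (B2), where $Y$ has size $d\le M\kappa$. Following the parallel approach of Ref. [15], we use the Faddeev–LeVerrier identity

$$
\operatorname{adj}Y=(-1)^{d-1}\mathcal L_{d-1}\cdots\mathcal L_1(1),\qquad \mathcal L_t(Z)=YZ-\tfrac1t\operatorname{tr}(YZ)\,1.
$$

The evaluation takes the following stages.

1. One stage forms $Y$ and the $d^2\times d^2$ matrices of the linear maps $\mathcal L_t$.
2. At most $\lceil\log_4d\rceil$ stages multiply these matrices, four at a time.
3. One stage forms $\det Y=\operatorname{tr}(Y\operatorname{adj}Y)/d$ and $\Gamma^\top\Sigma(\operatorname{adj}Y)\Gamma$.
4. Two stages take the reciprocal of $\det Y$ and multiply by it.
5. In the last block, three more stages form $1\pm\mu_n$, their logarithms, and (B1).

Including the initial one or two stages, a block uses at most

$$
9+\lceil\log_4(M\kappa)\rceil\le10+\tfrac12\big(l_{i+1}-l_i+\log_2\kappa\big)\le l_{i+1}-l_i
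$$

stages. Any remaining stages of the block are identity maps.

We have $d\le4^q\kappa=O(\log^6N)$. By (B3), $\det Y$ lies between $(\delta/3)^d$ and $(3/\delta)^d$, and all partial products of the $\mathcal L_t$ have norm at most $(3(d+1)/\delta)^d$. Hence there is an integer $Q=(\log N)^{O(1)}$ with the following properties, for every spin configuration:

- each $y_n$ has at most $Q$ coordinates;
- all values and coefficients have modulus at most $2^Q$;
- all arguments of reciprocals and logarithms, and $\delta$ itself, are at least $2^{-Q}$.

### 4. From the Program to the Network

Within distance $2^{-Q-1}$ of its exact inputs, each stage is $2^{O(Q)}$-Lipschitz in the maximum norm over sites and coordinates. Replace each stage by the layer and affine map of Lemma 3, applied with a precision parameter $Q'$ equal to a sufficiently large multiple of $QL$. By induction, the error after $l$ stages is at most $2^{O(Ql)-Q'}$, which stays below $2^{-Q-1}\le\delta/2$.

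Each affine map is absorbed into the next pair $V^{(l+1)},b^{(l+1)}$, or into $u,b$. The result is a network (1) with $L$ layers, polylogarithmic width, and parameters of modulus at most $2^{(\log N)^{O(1)}}$.

The entries of $U^{(l)}$ are $0$ or $1/2$ and need no rounding. Since $\|U^{(l)}\|\le1/2$, a uniform perturbation of the other terms in (1) changes the states of that layer by at most twice its norm. Rounding the remaining parameters to accuracy $\zeta$ therefore changes $o_n$ by at most $2^{(\log N)^{O(1)}}\zeta$. Polylogarithmically many digits make this at most $\delta/2$, which proves the Proposition. ∎

### 5. Proofs of Theorems 3 and 2(a)

**The Ising ring.** We use the following consequence of the free-fermion solution [16,17]; see also Ref. [18]. The distribution $\Psi_0(x)^2$ is spin-flip invariant and satisfies (4) with

$$
g_m=\frac{1}{N\sin\big(\pi(m+\frac12)/N\big)}.
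$$

This is Wick's theorem for the bond operators $\hat\sigma^z_{n-1}\hat\sigma^z_n$. The matrix $G$ is the case $a=1/2$ of Lemma 4, so it is orthogonal.

For $0<y<1$, Euler's integral gives

$$
\frac{\pi}{\sin\pi y}=F(y)+F(1-y),\qquad F(y)=\int_0^\infty\frac{e^{-yt}}{1+e^{-t}}\,dt.
$$

For $1\le m<N$ and $y=(m\pm\frac12)/N$, both $y$ and $1-y$ are at least $1/(2N)$. Lemma 2 therefore approximates $g_{\pm m}$ within $\delta^2/N$ by real exponential sums with $O(\log^2N)$ terms. Keeping $g_0$ unchanged, we obtain $\|\hat G-G\|\le\delta^2$.

Apply the Proposition with $\delta=N^{-2\nu-2}$. For large $N$,

$$
\|\Psi-\Psi_0\|^2\le\sum_x|P(x)-P_G(x)|\le6N\delta\le N^{-2\nu}.
$$

The correlators differ from $D_r$ by $O(N\delta)$, so Lemma 4 completes the proof of Theorem 3. ∎

**Arbitrary exponents.** Let $p=\lfloor\eta\rfloor+1$ and $a=\sqrt{\eta/p}\in(0,1)$. Set

$$
g_m=\frac{\sin\pi a}{\pi(m/p+a)}\quad\text{if }p\mid m,\qquad g_m=0\quad\text{otherwise}.
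$$

After sorting the sites by residue modulo $p$, the matrix $G$ is a direct sum of finite sections of the limiting matrix in Lemma 4. Thus $\|G\|\le1$. Write $r=pv+t$ with $0\le t<p$. Then

$$
D_r=(D^\infty_{v+1})^t\,(D^\infty_v)^{p-t}=A_\infty^p\,(r/p)^{-\eta}\,e^{O(1/r)}.
$$

Lemma 2 approximates $1/y$ for $y\ge1-a$, and the indicator of $p\mid m$ is an exponential sum with $p$ terms. So the Proposition applies with $\delta=N^{-\eta-2}$. The resulting error in each correlator is $O(N^{-\eta-1})$, which is a relative error $O(1/N)$. This proves Theorem 2(a). ∎

## Appendix C: Lower Bounds on the Number of Layers

We prove Theorem 4. For two input sequences, let $\Delta^{(l)}_n$ be the distance between their hidden states. Then

$$
\Delta^{(l)}_n\le\lambda\,\Delta^{(l)}_{n-2^{l-1}}+2^Q\Delta^{(l-1)}_n.
$$

Changing any set of spins at lags greater than $R$ thus changes $o_n$ by at most

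$$
2^{1+Q(L+1)}\sum_{m\ge R}[z^m]\prod_{l=0}^{L-1}\big(1-\lambda z^{2^l}\big)^{-1}
\le\frac{2^{1+Q(L+1)}\,\lambda^{R/2^L}}{(1-\sqrt\lambda)^{L}}. \tag{C1}
$$

Here $[z^m]$ extracts a coefficient, and the inequality follows by evaluating the product at $z=\lambda^{-1/2^L}$. For any fixed $\nu$, the bound is at most $N^{-\nu}$ for some $R=O(2^L(QL+\log N))$. It remains to bound this $R$ from below.

**Part (a).** Take $\nu=2$ and suppose that $R\le N/4$. When computing each logit, replace all spins at lags greater than $R$ by $+1$. This defines a Markov chain $\tilde P$ of order $R$. Its total variation distance from $P_0=\Psi_0^2$ is at most $1/10+1/N$.

Let $\mathcal W$ consist of $\lfloor N/4\rfloor$ consecutive sites starting at $\lceil3N/8\rceil$, and let $\varphi=\mathbb E_{\tilde P}[x_N\mid x_{\mathcal W}]$. Then $|\varphi|\le1$, and the Markov property gives $\mathbb E_{\tilde P}[x_1\varphi]=\mathbb E_{\tilde P}[x_1x_N]$. Sites $1$ and $N$ are neighbors on the ring, so $\mathbb E_{P_0}[x_1x_N]=g_0\ge2/\pi$. For large $N$, it follows that

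$$
\mathbb E_{P_0}[x_1\varphi]\ge\frac2\pi-4\Big(\frac1{10}+\frac1N\Big)>\frac15. \tag{C2}
$$

Let $h=2\lfloor N/4\rfloor$, and let $\vartheta$ be the reflection $n\mapsto h+2-n$ of the ring. The measure $P_0$ is reflection positive [19]: $\mathbb E_{P_0}[\chi\,\vartheta\chi]\ge0$ for every real function $\chi$ of the spins with $0\le n-h/2-1\le N/2$.

To see this for either parity of $N$, use the Trotter formula to write $P_0$ as a limit of row marginals of nearest-neighbor Ising ferromagnets on tori. Fix the spins on the mirror columns. The Boltzmann weight is then $F\cdot\vartheta F\cdot\exp(J\sum x\,\vartheta x)$, where $F$ depends on one half, $J\ge0$, and the sum runs over bonds cut by the mirror. Expanding the exponential turns the expectation into a sum of squares.

Both $\mathcal W$ and the site $h+1$ lie in this half of the ring, and $\vartheta x_{h+1}=x_1$. The Cauchy–Schwarz inequality and Lemma 4 give

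$$
\mathbb E_{P_0}[x_1\varphi]^2\le\mathbb E_{P_0}[\varphi\,\vartheta\varphi]\;\mathbb E_{P_0}[x_1x_{h+1}]\le D_h=O(N^{-1/4}).
$$

This contradicts (C2), so $R>N/4$ for large $N$.

**Part (b).** Take $\nu=\eta+1$. Then (C1) gives $\sum_{R<m<N}|k_m|\le N^{-\eta-1}$. Each product contributing to $\rho_{N-1}$ either has at least $(N-1)/R$ factors or contains a lag greater than $R$. By Lemma 1(i),

$$
N^{-\eta}\le|C(1,N)|\le\rho_{N-1}\le\frac{\varepsilon_0^{(N-1)/R}}{1-\varepsilon_0}+\frac{N^{-\eta-1}}{(1-\varepsilon_0)^2}.
$$

Hence $R=\Omega(N/\log N)$. ∎

## Appendix D: Auxiliary Lemmas

The first lemma uses the standard coupling method for chains with long memory; see, for example, Ref. [20].

**Lemma 1** (Exact covariance bounds). *For the process (2), let*

$$
\sum_{t\ge0}\rho_tz^t=\Big(1-\sum_{m=1}^{N-1}|k_m|z^m\Big)^{-1},\qquad K_n=\sum_{m<n}k_m.
$$

*Then the following hold for $r\ge1$.*

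(i) $|C(i,i+r)|\le\sum_{t=0}^{i-1}\rho_t\rho_{t+r}$.

(ii) *If all $k_m\ge0$, then $C(i,i+r)\ge\operatorname{sech}^4(|b|+\varepsilon)\,k_r$.*

(iii) *If all $k_m\ge0$, then $C(i,i+r)\ge\Pi^2\operatorname{sech}^2b$, where*

$$
\Pi=\prod_{n=2}^N\tfrac12\big[\tanh(b+K_n)-\tanh(b-K_n)\big].
$$

*Proof.* For $t\le n$, put

$$
\Delta_{t,n}=\tfrac12\big(\mathbb E[x_n\mid x_{<t},x_t=1]-\mathbb E[x_n\mid x_{<t},x_t=-1]\big).
$$

The martingale $t\mapsto\mathbb E[x_n\mid x_{\le t}]$ has increments $(x_t-\tanh o_t)\Delta_{t,n}$. Orthogonality of increments gives, for $i<n$,

$$
C(i,n)=\sum_{t=1}^i\mathbb E\big[\operatorname{sech}^2(o_t)\,\Delta_{t,i}\,\Delta_{t,n}\big]. \tag{D1}
$$

Fix $x_{<t}$ and run two copies of the process with $x^\pm_t=\pm1$. For $n>t$, set $x_n^\pm=1$ exactly when $\xi_n<\tanh o_n^\pm$, where the $\xi_n$ are shared, independent and uniform on $[-1,1]$. The probability $d_n$ of disagreement at site $n>t$ satisfies

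$$
d_n=\tfrac12\,\mathbb E|\tanh o_n^+-\tanh o_n^-|\le\sum_m|k_m|\,d_{n-m},
$$

with $d_t=1$ and $d_n=0$ for $n<t$. Thus $|\Delta_{t,n}|\le d_n\le\rho_{n-t}$, which proves (i).

If all $k_m\ge0$, induction gives $x^+\ge x^-$. Then $\Delta_{t,n}=d_n$, and every term of (D1) is nonnegative. Since $o_n^+-o_n^-\ge2k_{n-t}$ and $|o_n^\pm|\le|b|+\varepsilon$, we have $d_n\ge\operatorname{sech}^2(|b|+\varepsilon)\,k_{n-t}$. The term $t=i$ gives (ii).

For $t=1$, the two copies remain identically $+1$ and $-1$ with probability $\Pi$. So $\Delta_{1,n}\ge\Pi$ for all $n$, and the term $t=1$ gives (iii). ∎

The next lemma is a standard approximation result [21]. We prove it in the form that we need.

**Lemma 2** (Exponential sums). *Let $F(y)=\int_0^\infty e^{-yt}\omega(t)\,dt$, with $\omega$ continuous and $0<\omega\le1$. For each integer $Q\ge2$ there are $O(Q^2)$ nodes $t_s\in[2^{-Q-2},2^{3Q}]$ and weights $0<w_s\le2^{3Q}$ such that*

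$$
\Big|F(y)-\sum_sw_se^{-t_sy}\Big|\le2^{-Q}\qquad\text{for all }y\ge2^{-Q}.
$$

*Proof.* The ranges $t<2^{-Q-2}$ and $t>2^{3Q}$ each contribute at most $2^{-Q-2}$. Divide the rest into $4Q+2$ intervals $[v,2v]$, and use $n$-point Gauss quadrature for the measure $\omega\,dt$ on each.

On the complex disc $|t-3v/2|\le3v/2$ we have $|e^{-yt}|\le1$. By Cauchy's estimate, the Taylor polynomial of degree $2n-1$ about $3v/2$ has error at most $\frac32\,9^{-n}$ on $[v,2v]$. The quadrature integrates this polynomial exactly and has positive weights of total mass at most $v$. Its error is thus at most $3v\,9^{-n}$. For $n=2Q$, these errors sum to at most $2^{-Q-1}$. ∎

The use of finite differences to produce polynomials from a smooth activation is classical [22].

**Lemma 3** (One layer per stage). *Let $Q\ge2$ be an integer. Consider a stage with at most $Q$ input and output coordinates, whose inputs and coefficients have modulus at most $2^Q$. Suppose that all arguments of reciprocals and logarithms are at least $2^{-Q}$. Then one tanh layer of (1), followed by an affine map, reproduces the stage within $2^{-Q}$. The width is $Q^{O(1)}$ and the parameters have modulus at most $2^{O(Q)}$. The matrix $U$ has entries in $\{0,\frac12\}$ and norm at most $\frac12$.*

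*Proof.* Let $\sigma=2^{-cQ}$ for a sufficiently large constant $c$.

For a gather stage with dilation $s$, give each input coordinate $y$ the shift register

$$
h_{n,0}=\tanh(\sigma y_n),\qquad h_{n,t}=\tanh\big(\tfrac12h_{n-s,t-1}\big),\quad 1\le t\le M.
$$

Since $1-v^2/3\le(\tanh v)/v\le1$, the quantity $2^th_{n,t}/\sigma$ is within $Q\sigma^22^{3Q}$ of $y_{n-ts}$. It is exactly zero when $n-ts\le0$, by the zero initialization.

For a pointwise stage, take $U=0$. After padding with factors of 1, every monomial of degree at most four has the form

$$
v_1v_2v_3v_4=\frac1{384}\sum_{e\in\{\pm1\}^4}e_1e_2e_3e_4\Big(\sum_ie_iv_i\Big)^4.
$$

Fix $v_0$ at which the fourth derivative $\tanh^{(4)}(v_0)$ is nonzero. Five neurons give a fourth power:

$$
\frac{1}{\sigma^4\tanh^{(4)}(v_0)}\sum_{j=0}^4(-1)^j\binom4j\tanh(v_0+j\sigma v)=v^4+O(\sigma|v|^5).
$$

There are at most $(Q+1)^4$ monomials, so this handles all polynomial outputs.

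Lemma 2, with $\omega=1$ and parameter $2Q+1$, approximates $1/y$ within $2^{-2Q-1}$ by $O(Q^2)$ decaying exponentials. Integrating from $1$ to $y$ approximates $\log y$ within $2^{-Q-1}$ by a constant plus such a sum. In both cases the coefficients are $2^{O(Q)}$. Finally, one neuron gives each exponential, because for $v\ge0$

$$
\Big|\tfrac12e^{2\Lambda}\big(1-\tanh(\Lambda+v/2)\big)-e^{-v}\Big|\le e^{-2\Lambda}.
$$

Taking $e^{-2\Lambda}=\sigma$ completes the proof. ∎

The exponent in the last lemma is the Fisher–Hartwig exponent of a pure jump [23]. We include a short proof that is uniform in $N$.

**Lemma 4** (Toeplitz determinants). *Fix $0<a<1$ and let*

$$
g_m=\frac{\sin\pi a}{N\sin(\pi(m+a)/N)}.
$$

*Then $G$ is orthogonal, and*

$$
D_r=A_NL_r^{-a^2}e^{O(L_r^{-2})}\qquad(1\le r<N),
$$

*where $A_N\to A_\infty>0$. The finite sections of the limiting matrix, with entries $\sin(\pi a)/(\pi(j-k+a))$, have norm at most one and determinants $D_r^\infty=A_\infty r^{-a^2}e^{O(r^{-2})}$.*

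*Proof.* Let $\theta_t=\pi(2t-N+1)/N$. Summing a geometric series gives

$$
(-1)^mg_m=\frac1N\sum_{t=0}^{N-1}e^{i\theta_t(m+a)}.
$$

So $G$ is unitarily equivalent to $\operatorname{diag}(e^{ia\theta_t})$. It is therefore orthogonal, and $D_N=1$. We also set $D_0=1$.

Write $s_y=\sin(\pi y/N)$. Cauchy's determinant formula and the identity $s_{m+y}s_{m-y}=s_m^2-s_y^2$ give

$$
D_r=g_0^r\prod_{m=1}^{r-1}\big(1-s_a^2/s_m^2\big)^{-(r-m)}>0.
$$

The second difference of $\log D_r$ is thus $-\log(1-s_a^2/s_r^2)$. It is symmetric under $r\mapsto N-r$, and so are the boundary values. Hence $D_r=D_{N-r}$.

Put $e_r=\log D_r+a^2\log L_r$. For $2\le r\le N/2$, its second difference is

$$
-\log\Big(1-\frac{s_a^2}{s_r^2}\Big)+a^2\log\Big(1-\frac{s_1^2}{s_r^2}\Big)
=\frac{s_a^2-a^2s_1^2}{s_r^2}+O(r^{-4})=O(r^{-4}),
$$

because $s_a^2-a^2s_1^2=O(N^{-4})$. Summing the second differences from $r+1$ to $N-r-1$ and using the symmetry gives $e_{r+1}-e_r=O(r^{-3})$ for $1\le r<N/2$. Summing again gives

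$$
e_r=e_{\lfloor N/2\rfloor}+O(r^{-2})\qquad(1\le r\le N/2),
$$

uniformly in $N$. This is the stated formula with $\log A_N=e_{\lfloor N/2\rfloor}$.

For each fixed $r$, the quantity $e_r$ converges as $N\to\infty$. By the uniform estimate, $\log A_N$ is then a Cauchy sequence. The claims about the limiting matrix follow by letting $N\to\infty$ at fixed $r$. ∎

## References

[1] M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko, and J. Carrasquilla, "Recurrent neural network wave functions," Phys. Rev. Research **2**, 023358 (2020).

[2] H. Shen, "Mutual information scaling and expressive power of sequence models," arXiv:1905.04271.

[3] A. B. Ayub, A. M. Aboussalah, and M. Hibat-Allah, "Geometry-induced long-range correlations in recurrent neural network quantum states," arXiv:2604.08661.

[4] S. Chang *et al.*, "Dilated recurrent neural networks," arXiv:1710.02224.

[5] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, "When can classical neural networks represent quantum states?" arXiv:2410.23152.

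[6] Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, "Information-theoretic scaling laws of neural quantum states," arXiv:2603.23468.

[7] D. Qian and J. Wang, "Memory requirements and learning horizons in autoregressive neural quantum states," arXiv:2612.36616.

[8] L. Winter and A. Nunnenkamp, "DysonNet: Constant-time local updates for neural quantum states," arXiv:2603.11189.

[9] Y. Song, "The cost of long memory: State, context, and stability complexity in sequence models," arXiv:2610.08816.

[10] D. Wu, R. Rossi, F. Vicentini, and G. Carleo, "From tensor-network quantum states to tensorial recurrent neural networks," Phys. Rev. Research **5**, L032001 (2023).

[11] M. T. Fishman and S. R. White, "Compression of correlation matrices and an efficient method for forming matrix product states of fermionic Gaussian states," Phys. Rev. B **92**, 075132 (2015).

[12] J. Haegeman *et al.*, "Rigorous free-fermion entanglement renormalization from wavelet theory," Phys. Rev. X **8**, 011003 (2018).

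[13] S. Humeniuk, Y. Wan, and L. Wang, "Autoregressive neural Slater-Jastrow ansatz for variational Monte Carlo simulation," arXiv:2210.05871.

[14] P. G. Martinsson and V. Rokhlin, "A fast direct solver for boundary integral equations in two dimensions," J. Comput. Phys. **205**, 1 (2005).

[15] L. Csanky, "Fast parallel matrix inversion algorithms," SIAM J. Comput. **5**, 618 (1976).

[16] E. Lieb, T. Schultz, and D. Mattis, "Two soluble models of an antiferromagnetic chain," Ann. Phys. **16**, 407 (1961).

[17] P. Pfeuty, "The one-dimensional Ising model with a transverse field," Ann. Phys. **57**, 79 (1970).

[18] M. A. Rajabpour, "Analytical results for the Shannon entropy of the critical transverse-field Ising chain," arXiv:2610.08591.

[19] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, "Phase transitions and reflection positivity. I," Commun. Math. Phys. **62**, 1 (1978).

[20] X. Bressaud, R. Fernández, and A. Galves, "Decay of correlations for non Hölderian dynamics. A coupling approach," Electron. J. Probab. **4**, no. 3 (1999).

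[21] G. Beylkin and L. Monzón, "On approximation of functions by exponential sums," Appl. Comput. Harmon. Anal. **19**, 17 (2005).

[22] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," Neural Comput. **8**, 164 (1996).

[23] M. E. Fisher and R. E. Hartwig, "Toeplitz determinants: Some applications, theorems, and conjectures," Adv. Chem. Phys. **15**, 333 (1968).
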